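\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tanc}{tanc}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Ups}{\Upsilon_\theta}
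\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Matrix Exponential Proof of the Gradient Formula for\\
Quadratic-Exponential Coherent Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Vladimirov and Petersen
on risk-sensitive coherent feedback control of linear quantum stochastic
systems. The theorem expresses the partial Fr\'echet derivatives of the growth
rate of a quadratic-exponential cost with respect to the energy and coupling
matrices of the controller. We keep its hypotheses: a stable closed loop in the
invariant Gaussian state with vacuum inputs, subject to the nondegeneracy and
spectral conditions of the published frequency-domain formula for the rate.
Starting from that formula, we express the cost through one diagonal block of
$\exp(2i\theta JF^*F)$, where $F$ is the closed-loop transfer matrix, $J$ is the
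commutation matrix of the noise, and $\theta$ is the risk sensitivity parameter.
The exponent is linear in $F^*F$, and termwise differentiation of the
exponential series replaces the three-term variation and the contour integral
lemma of the original proof. The gradient of the integrand is $F$ times a single
Hermitian matrix. Under the same hypotheses, this yields infinitesimal
equivalence to a coherent quantum LQG problem with one input weight.
\end{abstract}

\noindent\textbf{Key words.} Open quantum harmonic oscillator, coherent
feedback, risk-sensitive control, matrix exponential, Fr\'echet derivative.

\section{Introduction}

A quantum system interacting with bosonic fields can be described by the quantum
stochastic differential equations (QSDEs) of Hudson and Parthasarathy
\cite{HP}. For open quantum harmonic oscillators these equations are linear, and
a feedback connection of two such oscillators is again an oscillator. This is
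the setting of coherent control, in which a quantum controller acts on a quantum
plant without measuring it. The controller must be physically realizable
\cite{JNP}, so the design variables are its energy and coupling matrices. The
coherent quantum linear quadratic Gaussian (CQLQG) problem \cite{NJP,VP13}
chooses them to minimize a mean square cost.

Risk-sensitive control, in both its classical \cite{Jac} and quantum \cite{Jam}
forms, uses exponential penalties instead. One quantum criterion of this kind is
the quadratic-exponential functional (QEF), which controls tail probabilities
\cite{VPJa} and worst-case mean square costs under relative entropy uncertainty
\cite{VPJb}. Vladimirov, Petersen and James \cite{VPJ21} expressed its
infinite-horizon growth rate as a frequency integral of a log-determinant. The
integrand involves trigonometric functions of the commutator spectrum
$\Psi=FJF^*$, where $F$ is the transfer matrix of the system and $J$ is the
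commutation matrix of the noise.

This rate was differentiated in \cite{VJP}, for measurement-based controllers
and nonsingular $\Psi$, by varying the sine and cosine separately. For coherent
controllers, Vladimirov and Petersen \cite[Theorem~5.1]{VP} obtained the
derivatives with respect to the energy and coupling matrices, and hence
first-order optimality conditions.\footnote{Numbered references to \cite{VP},
and comparisons with its proof, concern the arXiv version.} They reduce the
integrand to $\ln\det\Delta_\theta$, where
\[
  \Delta_\theta=I-\theta SF^*\phi(2i\theta FJF^*)FS,
  \qquad
  \phi(u)=\frac{\re^u-1}{u},
  \qquad
  S=\frac{I-iJ}{\sqrt2}.
\]
They then vary each of the three factors that depend on $F$. The middle factor
requires a lemma on derivatives of analytic matrix functions and their symmetry
under the trace, proved by Cauchy integrals \cite[Lemma~A.1]{VP}, followed by a
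separate variation of $\Psi$.

The purpose of the present paper is to prove the same theorem, under the same
hypotheses (listed in Section~\ref{sec:sys}), without these steps. The
observation behind the proof is that the three factors combine into one
exponential:
\begin{equation}\label{key}
  \Delta_\theta=I+\tfrac12S\big(\re^{2i\theta JF^*F}-I\big)S.
\end{equation}
Here $F$ enters only through $F^*F$, on which the exponent depends linearly. It
is therefore enough to differentiate the exponential series once. The result is
$F$ times a Hermitian matrix given by a double series, and the two terms in the
formula of \cite{VP} are the first column of this series and the remaining
columns.

The idea of \eqref{key} comes from the classical formulas of Berezin \cite{Ber}
and Balian and Br\'ezin \cite{BB}, in which the vacuum expectation of a
quadratic exponential is given by the determinant of a block of a symplectic
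matrix. Complex symplectic matrices were also applied to QEFs of finitely many
variables in \cite{VPJc}. We use none of these results. The passage to
$\Delta_\theta$ is due to \cite{VP23,VP}, and the final chain rule follows
\cite{VP13,VP}; both are proved again below. The only substantial result that we
quote is the formula for the rate \cite{VPJ21}, which is also the starting point
of \cite{VP}. We do not treat the infinite cascade realizations of
\cite[Section~7]{VP}.

Section~\ref{sec:sys} sets out the system and the cost. Section~\ref{sec:exp}
proves the exponential representation and differentiates it.
Section~\ref{sec:opt} states and proves the theorem. Section~\ref{sec:lqg}
deduces the link with weighted CQLQG control, and Section~\ref{sec:conc}
concludes.

\section{Closed-loop system and quadratic-exponential cost}\label{sec:sys}

We follow the notation of \cite{VP}. The plant has $n$ variables $x$ and the
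controller has $\nu$ variables $\xi$. Their commutation matrices $\Theta_1$,
$\Theta_2$ are real, antisymmetric and nonsingular, and $X:=[x^\rT\ \xi^\rT]^\rT$
satisfies $[X,X^\rT]=2i\Theta$ with $\Theta:=\diag(\Theta_1,\Theta_2)$. The two
oscillators obey the QSDEs
\begin{align*}
  \rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta, & \rd y&=Cx\,\rd t+D\,\rd w,\\
  \rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega
\end{align*}
with real coefficients. The quantum Wiener processes $w$, $\omega$ have even
dimensions $m_1$, $m_2$ and the joint Ito matrix $I_m+iJ$, where $m:=m_1+m_2$,
\[
  J:=\diag(J_1,J_2),\qquad
  J_k:=I_{m_k/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},
  \qquad\text{so that}\quad J^\rT=-J,\quad J^2=-I_m.
\]
The physically realizable plant is fixed, as are the matrices $D$, $d$, which
select conjugate pairs of noise channels for the outputs $y$, $\eta$ of
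dimensions $p_1$, $p_2$. The controller is specified by a real symmetric energy
matrix $R_2$ of order $\nu$ and coupling matrices $M_2\in\mR^{m_2\times\nu}$,
$L_2\in\mR^{p_1\times\nu}$:
\begin{equation}\label{abce}
\begin{gathered}
  a=2\Theta_2(R_2+M_2^\rT J_2M_2+L_2^\rT\widetilde J_1L_2),
  \qquad \widetilde J_1:=DJ_1D^\rT,\\
  b=2\Theta_2M_2^\rT,\qquad c=2dJ_2M_2,\qquad e=2\Theta_2L_2^\rT.
\end{gathered}
\end{equation}
The penalized process is $Z:=Nx+Kc\xi$, with given $N\in\mR^{r\times n}$ and
$K\in\mR^{r\times p_2}$. Thus
$\rd X=\cA X\rd t+\cB[\rd w^\rT\ \rd\omega^\rT]^\rT$ and $Z=\cC X$, where
\begin{equation}\label{Gamma}
  \Gamma:=\begin{bmatrix}\cA&\cB\\ \cC&0\end{bmatrix}
  =\left[\begin{array}{cc|cc}A&Ec&B&Ed\\ eC&a&eD&b\\ \hline N&Kc&0&0\end{array}\right]
  =\Gamma_0+\Gamma_1\gamma\Gamma_2.
\end{equation}
Here $\Gamma_0$ is the value of $\Gamma$ at $\gamma=0$, and
\[
  \gamma:=\begin{bmatrix}a&b&e\\ c&0&0\end{bmatrix},\qquad
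  \Gamma_1:=\begin{bmatrix}0&E\\ I_\nu&0\\ 0&K\end{bmatrix},\qquad
  \Gamma_2:=\begin{bmatrix}0&I_\nu&0&0\\ 0&0&0&I_{m_2}\\ C&0&D&0\end{bmatrix}.
\]

Fix $\theta>0$. For Hurwitz $\cA$ and a frequency $\lambda\in\mR$, which we
usually suppress, put
\begin{gather}
  G:=(i\lambda I-\cA)^{-1},\qquad F:=\cC G\cB,\notag\\
  \Phi:=FF^*,\qquad \Psi:=FJF^*,\qquad
  D_\theta:=\cos(\theta\Psi)-\theta\Phi\sinc(\theta\Psi).\label{D}
\end{gather}
We write $\sinc z=(\sin z)/z$ and $\tanc z=(\tan z)/z$, both equal to $1$ at
$z=0$. Since $\Psi$ is skew Hermitian, $\cos(\theta\Psi)$ and
$\tanc(\theta\Psi)$ are positive definite, and $\Phi\tanc(\theta\Psi)$ has real
spectrum. A controller is called \emph{admissible} if the following hold.
\begin{itemize}
\item[(i)] The matrix $\cA$ is Hurwitz.
\item[(ii)] $\theta\sup_{\lambda\in\mR}\lambda_{\max}(\Phi\tanc(\theta\Psi))<1$.
\item[(iii)] For all large $T$, the integral operator on $L^2([0,T],\mC^r)$ with
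kernel $\Lambda(s-t)$ is injective, where
$\Lambda(\tau)=-\Lambda(-\tau)^\rT=\cC\re^{\tau\cA}\Theta\cC^\rT$ for
$\tau\geqslant0$.
\end{itemize}
If the controller is admissible, the input fields are in the vacuum state and
the system is in its invariant Gaussian state, then
\cite[Theorem~8.1]{VPJ21} gives the QEF rate
\begin{equation}\label{rate}
  \Ups:=\lim_{T\to+\infty}\frac1T\ln
  \mathbf{E}\exp\Big(\frac\theta2\int_0^TZ(t)^\rT Z(t)\,\rd t\Big)
  =-\frac1{4\pi}\int_\mR\ln\det D_\theta\,\rd\lambda.
\end{equation}
As in \cite{VP}, the integral in \eqref{rate} defines $\Ups$ as a function of the
system matrices. Its domain is the set $\cO$ of real matrices $\Gamma$ with zero
bottom right block that satisfy (i) and (ii); we will see that $\cO$ is open.
Condition (iii) serves only to identify the integral with the limit.

Throughout, $\delta$ denotes the first variation, and Fr\'echet derivatives are
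represented by matrices through the inner product
$\ip{\alpha}{\beta}:=\Tr(\alpha^*\beta)$.

\section{Exponential representation of the cost}\label{sec:exp}

In the two lemmas of this section, $F\in\mC^{r\times m}$ is an independent
variable, and $\Phi$, $\Psi$, $D_\theta$ are the functions of $F$ given by
\eqref{D}. Condition (ii) places the values of the transfer matrix in the open
set
\[
  \cU:=\{F\in\mC^{r\times m}:\ \theta\lambda_{\max}(\Phi\tanc(\theta\Psi))<1\},
\]
which contains $0$. With $\phi(u):=\sum_{k\geqslant0}u^k/(k+1)!$, define the
Hermitian matrices
\[
  S:=\frac{I_m-iJ}{\sqrt2},\qquad H:=2i\theta FJF^*,\qquad
  \Delta_\theta:=I_m-\theta SF^*\phi(H)FS.
\]
From $J^2=-I_m$ we have
\begin{equation}\label{S}
  S^2=I_m-iJ,\qquad iSJ=-S.
\end{equation}
Moving the left factor $F$ of $H$ to the right gives the matrix
\[
  Y:=2i\theta JF^*F,\qquad\text{with}\quad Y^*=2i\theta F^*FJ.
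\]
Regrouping the factors shows that, for all $k\geqslant0$,
\begin{equation}\label{powers}
  FY^k=H^kF,\qquad Y^{k+1}=2i\theta JF^*H^kF,\qquad Y^kJ=J(Y^*)^k.
\end{equation}

\begin{lemma}\label{lem:exp}
For every $F\in\mC^{r\times m}$,
\begin{equation}\label{exp}
  \Delta_\theta=I_m+\tfrac12S(\re^Y-I_m)S,\qquad
  \det\Delta_\theta=\re^{\Tr H/2}\det D_\theta.
\end{equation}
Both determinants are positive if $F\in\cU$.
\end{lemma}

\begin{proof}
By \eqref{powers}, $\re^Y-I_m=2i\theta JF^*\phi(H)F$. Multiplying by $S$ on both
sides and using $iSJ=-S$ gives the first identity. Next,
$\cos(\theta\Psi)\re^{H/2}=I_r+\frac12H\phi(H)$ and
$\sinc(\theta\Psi)\re^{H/2}=\phi(H)$, so by \eqref{S},
\[
  D_\theta\re^{H/2}=I_r-(\theta\Phi-\tfrac12H)\phi(H)=I_r-\theta(FS)(SF^*\phi(H)).
\]
The second identity follows from $\det(I-\alpha\beta)=\det(I-\beta\alpha)$.
Finally, if $F\in\cU$, both factors of
$D_\theta=(I_r-\theta\Phi\tanc(\theta\Psi))\cos(\theta\Psi)$ have positive
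eigenvalues.
\end{proof}

Since $S/\sqrt2$ is an orthogonal projection, \eqref{exp} says that
$\det\Delta_\theta$ is the determinant of one diagonal block of $\re^Y$. To
state its variation, we define on $\cU$ the Hermitian matrices
\begin{equation}\label{W}
  \Pi:=S\Delta_\theta^{-1}S,\qquad
  \cW:=\sum_{j,k\geqslant0}\frac{Y^j\,\Pi\,(Y^*)^k}{(j+k+1)!}.
\end{equation}
The series converges absolutely and locally uniformly, with the sum of the
operator norms of its terms at most $\|\Pi\|\re^{\|Y\|}$. In particular, $\cW$ is
continuous on $\cU$.

\begin{lemma}\label{lem:var}
On the set $\cU$,
\begin{equation}\label{var}
  -\delta\ln\det\Delta_\theta
  =\theta\Tr\big(\cW\,\delta(F^*F)\big)
  =2\theta\Re\ip{F\cW}{\delta F}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate the exponential series in \eqref{exp} termwise. Since
$\delta Y=2i\theta J\,\delta(F^*F)$, and $iSY^kJ=-S(Y^*)^k$ by \eqref{powers} and
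\eqref{S}, we get
\[
  \delta\Delta_\theta
  =\frac12\sum_{j,k\geqslant0}\frac{SY^k(\delta Y)Y^jS}{(j+k+1)!}
  =-\theta\sum_{j,k\geqslant0}\frac{S(Y^*)^k\,\delta(F^*F)\,Y^jS}{(j+k+1)!}.
\]
Substitute this into
$\delta\ln\det\Delta_\theta=\Tr(\Delta_\theta^{-1}\delta\Delta_\theta)$ and move
$Y^jS$ to the front of the trace. This is the first equality in \eqref{var}. The
second holds because $\cW$ is Hermitian.
\end{proof}

\section{Derivatives of the cost and optimality conditions}\label{sec:opt}

The theorem of \cite{VP} is expressed in terms of the functions
\begin{equation}\label{phipsi}
  \phi_\theta:=\phi(H)F\Pi,\qquad
  \psi_\theta:=\varpi_\theta FJ,\qquad
  \varpi_\theta:=\left(\phi\left(\begin{bmatrix}H&0\\ F\Pi F^*&H\end{bmatrix}\right)\right)_{21},
\end{equation}
where $(\cdot)_{21}$ is the bottom left block, and the \emph{core matrix}
\begin{equation}\label{chi}
  \chi_\theta:=\frac1{2\pi}\int_\mR\Re\fP\left(
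  \begin{bmatrix}G^*\cC^\rT\\ I_r\end{bmatrix}
  (\phi_\theta+2i\theta\psi_\theta)
  \begin{bmatrix}\cB^\rT G^*&I_m\end{bmatrix}\right)\rd\lambda.
\end{equation}
Here $\Re$ acts entrywise, and $\fP$ replaces the bottom right
$(r\times m)$-block by zero. We also write $\bS(\mu):=\frac12(\mu+\mu^\rT)$ and
$\bA(\mu):=\frac12(\mu-\mu^\rT)$. The following statement is
\cite[Theorem~5.1]{VP}, with the identity \eqref{one} added.

\begin{theorem}\label{th:main}
Let the controller \eqref{abce} be admissible, with vacuum input fields and the
closed-loop system in its invariant Gaussian state. Then the QEF rate
\eqref{rate} has the partial Fr\'echet derivatives
\begin{align}
  \partial_{R_2}\Ups&=-2\bS(\Theta_2\partial_a\Ups),\label{dR}\\
  \partial_{M_2}\Ups&=2\big(2J_2M_2\bA(\Theta_2\partial_a\Ups)
     +(\partial_b\Ups)^\rT\Theta_2-J_2d^\rT\partial_c\Ups\big),\label{dM}\\
  \partial_{L_2}\Ups&=2\big(2\widetilde J_1L_2\bA(\Theta_2\partial_a\Ups)
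     +(\partial_e\Ups)^\rT\Theta_2\big).\label{dL}
\end{align}
The derivatives in $a$, $b$, $c$, $e$, taken as independent variables, are read
off from
\begin{equation}\label{blocks}
  \theta\Gamma_1^\rT\chi_\theta\Gamma_2^\rT
  =\begin{bmatrix}\partial_a\Ups&\partial_b\Ups&\partial_e\Ups\\
  \partial_c\Ups&*&*\end{bmatrix},
\end{equation}
where the starred blocks are not used. Moreover, the middle factor in
\eqref{chi} is
\begin{equation}\label{one}
  \phi_\theta+2i\theta\psi_\theta=F\cW.
\end{equation}
\end{theorem}

\begin{proof}
We begin with \eqref{one}. By induction on $p$,
\begin{equation}\label{tri}
  \left(\begin{bmatrix}\alpha&0\\ \beta&\sigma\end{bmatrix}^p\right)_{21}
  =\sum_{j+k=p-1}\sigma^j\beta\alpha^k,
  \qquad\text{so that}\qquad
  \varpi_\theta=\sum_{j,k\geqslant0}\frac{H^jF\Pi F^*H^k}{(j+k+2)!}.
\end{equation}
Now separate the terms with $k=0$ in \eqref{W} and shift $k$ by one in the
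others. Since $FY^j=H^jF$ and $(Y^*)^{k+1}=2i\theta F^*H^kFJ$ by \eqref{powers},
\[
  F\cW=\sum_{j\geqslant0}\frac{H^jF\Pi}{(j+1)!}
  +2i\theta\sum_{j,k\geqslant0}\frac{H^jF\Pi F^*H^k}{(j+k+2)!}\,FJ
  =\phi_\theta+2i\theta\psi_\theta.
\]

Next we integrate Lemma~\ref{lem:var} over the frequency. For $\Gamma\in\cO$,
both $\Tr H$ and $\ln\det\Delta_\theta$ are continuous in $\lambda$ and
$O(\lambda^{-2})$ at infinity. As $\Gamma$ is real,
$\Psi(-\lambda)=-\Psi(\lambda)^\rT$, so $\Tr H$ is odd. Hence
Lemma~\ref{lem:exp} turns \eqref{rate} into
\begin{equation}\label{rate2}
  \Ups=-\frac1{4\pi}\int_\mR\ln\det\Delta_\theta\,\rd\lambda.
\end{equation}
From $\delta G=G(\delta\cA)G$ we have
\begin{equation}\label{dF}
  \delta F=\cC G(\delta\cA)G\cB+\cC G\,\delta\cB+(\delta\cC)G\cB
  =\begin{bmatrix}\cC G&I_r\end{bmatrix}\delta\Gamma
   \begin{bmatrix}G\cB\\ I_m\end{bmatrix}.
\end{equation}
On a small ball around a point of $\cO$, the matrix $\cA$ stays Hurwitz and $G$
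is uniformly $O((1+|\lambda|)^{-1})$. By \eqref{dF}, so are $F$ and its
derivative in $\Gamma$. At the centre of the ball, the values of $F$ together
with $0$ form a compact subset of $\cU$. After shrinking the ball, all values of
$F$ therefore lie in one compact subset of $\cU$. Thus $\cO$ is open, $\cW$ is
uniformly bounded, and the derivative \eqref{var} of the integrand is uniformly
$O((1+|\lambda|)^{-2})$. By dominated convergence, $\Ups$ is continuously
differentiable on $\cO$, and
\begin{equation}\label{dUps}
  \delta\Ups=\frac\theta{2\pi}\int_\mR\Re\ip{F\cW}{\delta F}\,\rd\lambda
  =\theta\ip{\chi_\theta}{\delta\Gamma}
  =\ip{\theta\Gamma_1^\rT\chi_\theta\Gamma_2^\rT}{\delta\gamma}.
\end{equation}
The second equality uses \eqref{one}, \eqref{dF} and the fact that $\delta\Gamma$
is real with zero bottom right block. The third holds for variations of
$\gamma$ by \eqref{Gamma}. This proves \eqref{blocks}.

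It remains to vary \eqref{abce}. Put $\zeta:=\Theta_2\partial_a\Ups$. Since
$\Theta_2$, $J_2$, $\widetilde J_1$ are antisymmetric,
$\delta a=2\Theta_2\big(\delta R_2+2\bA(M_2^\rT J_2\,\delta M_2
+L_2^\rT\widetilde J_1\,\delta L_2)\big)$, and
\begin{align*}
  \ip{\partial_a\Ups}{\delta a}
   &=-2\ip{\bS(\zeta)}{\delta R_2}+4\ip{J_2M_2\bA(\zeta)}{\delta M_2}
     +4\ip{\widetilde J_1L_2\bA(\zeta)}{\delta L_2},\\
  \ip{\partial_b\Ups}{\delta b}+\ip{\partial_c\Ups}{\delta c}
   &=2\ip{(\partial_b\Ups)^\rT\Theta_2-J_2d^\rT\partial_c\Ups}{\delta M_2},\\
  \ip{\partial_e\Ups}{\delta e}
   &=2\ip{(\partial_e\Ups)^\rT\Theta_2}{\delta L_2}.
\end{align*}
Adding these three lines gives \eqref{dR}--\eqref{dL}.
\end{proof}

The triples $(R_2,M_2,L_2)$ satisfying (i) and (ii) form an open set, so the
right-hand sides of \eqref{dR}--\eqref{dL} vanish at every local minimum of
$\Ups$ on it. These are the first-order optimality conditions of \cite{VP}. The
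first identity in \eqref{tri} also shows that the weight is a block of one
exponential,
\[
  \cW=\left(\exp\begin{bmatrix}Y^*&0\\ \Pi&Y\end{bmatrix}\right)_{21},
\]
which is an instance of Van Loan's formula \cite{VL}; see also \cite{Hig}.

\section{An equivalent CQLQG problem with an input weight}\label{sec:lqg}

Fix an admissible controller, and let $\cW$, $H$, $\Pi$, $\varpi_\theta$ now
denote the functions of $\lambda$ computed for its transfer matrix $F_*$. With
these functions frozen, consider two linear operators on $\mC^{r\times m}$ and
the corresponding quadratic costs for stabilizing controllers:
\[
  \fM_1(F):=F\cW,\qquad
  \fM_2(F):=\phi(H)F\Pi+2i\theta\varpi_\theta FJ,\qquad
  V_k:=\frac1{4\pi}\int_\mR\ip{F}{\fM_k(F)}\,\rd\lambda.
\]
The operator $\fM_2$ is the one used in \cite[Theorem~6.2]{VP}. The next
corollary recovers that result and shows that a single weight on the input side
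is enough.

\begin{corollary}\label{cor:lqg}
Under the hypotheses of Theorem~\ref{th:main}, the variations with respect to
$(R_2,M_2,L_2)$ at the fixed controller satisfy
$\delta\Ups=\theta\,\delta V_1=\theta\,\delta V_2$. Hence this controller is
stationary for one of $\Ups$, $V_1$, $V_2$ if and only if it is stationary for
all three.
\end{corollary}

\begin{proof}
The matrices $\cW$, $\phi(H)$, $\Pi$, $\varpi_\theta$, $iJ$ are Hermitian, so
both operators are self-adjoint. They are bounded uniformly in $\lambda$,
because the values of $F_*$ lie in a compact subset of $\cU$. The bounds on $F$
and $\delta F$ used for \eqref{dUps} then give
$\delta V_k=\frac1{2\pi}\int_\mR\Re\ip{\fM_k(F_*)}{\delta F}\,\rd\lambda$. By
\eqref{one}, $\fM_1(F_*)=\fM_2(F_*)=F_*\cW$, and comparison with \eqref{dUps}
completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

For admissible coherent controllers with vacuum inputs, we have written the
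integrand of the QEF rate as the log-determinant of a block of
$\exp(2i\theta JF^*F)$. One termwise differentiation of this exponential,
followed by the chain rule, has given the derivative formulas of Vladimirov and
Petersen in their original generality. The same calculation expresses the core
matrix through a single Hermitian weight $\cW$, which also defines a CQLQG cost
having, up to the factor $\theta$, the same gradient at the given controller.

\begin{thebibliography}{99}

\bibitem{BB}
R.~Balian and E.~Br\'ezin,
\emph{Nonunitary Bogoliubov transformations and extension of Wick's theorem},
Nuovo Cimento B, 64 (1969), pp.~37--55.

\bibitem{Ber}
F.~A.~Berezin,
\emph{The Method of Second Quantization},
Academic Press, New York, 1966.

\bibitem{Hig}
N.~J.~Higham,
\emph{Functions of Matrices: Theory and Computation},
SIAM, Philadelphia, 2008.

\bibitem{HP}
R.~L.~Hudson and K.~R.~Parthasarathy,
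\emph{Quantum Ito's formula and stochastic evolutions},
Comm. Math. Phys., 93 (1984), pp.~301--323.

\bibitem{Jac}
D.~H.~Jacobson,
\emph{Optimal stochastic linear systems with exponential performance criteria
and their relation to deterministic differential games},
IEEE Trans. Automat. Control, 18 (1973), pp.~124--131.

\bibitem{Jam}
M.~R.~James,
\emph{Risk-sensitive optimal control of quantum systems},
Phys. Rev. A, 69 (2004), 032108.

\bibitem{JNP}
M.~R.~James, H.~I.~Nurdin, and I.~R.~Petersen,
\emph{$H^\infty$ control of linear quantum stochastic systems},
IEEE Trans. Automat. Control, 53 (2008), pp.~1787--1803.

\bibitem{NJP}
H.~I.~Nurdin, M.~R.~James, and I.~R.~Petersen,
\emph{Coherent quantum LQG control},
Automatica, 45 (2009), pp.~1837--1846.

\bibitem{VL}
C.~F.~Van~Loan,
\emph{Computing integrals involving the matrix exponential},
IEEE Trans. Automat. Control, 23 (1978), pp.~395--404.

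\bibitem{VJP}
I.~G.~Vladimirov, M.~R.~James, and I.~R.~Petersen,
\emph{Measurement-based feedback control of linear quantum stochastic systems
with quadratic-exponential criteria},
IFAC-PapersOnLine, 53(2) (2020), pp.~304--309; arXiv:1912.11687.

\bibitem{VP13}
I.~G.~Vladimirov and I.~R.~Petersen,
\emph{A quasi-separation principle and Newton-like scheme for coherent quantum
LQG control},
Systems Control Lett., 62 (2013), pp.~550--559; arXiv:1010.3125.

\bibitem{VP23}
I.~G.~Vladimirov and I.~R.~Petersen,
\emph{State-space computation of quadratic-exponential functional rates for
linear quantum stochastic systems},
J. Franklin Inst., 360(17) (2023); arXiv:2201.10492.

\bibitem{VP}
I.~G.~Vladimirov and I.~R.~Petersen,
\emph{Quadratic-exponential coherent feedback control of linear quantum
stochastic systems},
SIAM J. Control Optim. (2025), pp.~S200~ff.; arXiv:2308.03918 (2023).

\bibitem{VPJa}
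I.~G.~Vladimirov, I.~R.~Petersen, and M.~R.~James,
\emph{Multi-point Gaussian states, quadratic-exponential cost functionals, and
large deviations estimates for linear quantum stochastic systems},
Appl. Math. Optim., 83(1) (2021); arXiv:1707.09302.

\bibitem{VPJb}
I.~G.~Vladimirov, I.~R.~Petersen, and M.~R.~James,
\emph{Risk-sensitive performance criteria and robustness of quantum systems with
a relative entropy description of state uncertainty},
Proc. MTNS 2018; arXiv:1802.00250.

\bibitem{VPJc}
I.~G.~Vladimirov, I.~R.~Petersen, and M.~R.~James,
\emph{Parametric randomization, complex symplectic factorizations, and
quadratic-exponential functionals for Gaussian quantum states},
arXiv:1809.06842 (2018).

\bibitem{VPJ21}
I.~G.~Vladimirov, I.~R.~Petersen, and M.~R.~James,
\emph{Quadratic-exponential functionals of Gaussian quantum processes},
Infin. Dimens. Anal. Quantum Probab. Relat. Top., 24(4) (2021), 2150024;
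arXiv:2103.09279.

\end{thebibliography}

\end{document}
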